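# The number of Dunn–Smyth residuals needed for covariance modeling of discrete data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gaussian copula with discrete margins can be fitted by passing $K$ reweighted sets of Dunn–Smyth residuals to an algorithm built for Gaussian data. We determine how $K$ must grow with the sample size $N$, for fixed dimension, identically distributed observations and regular finite or count margins. For every latent correlation matrix other than the identity, the weighted covariance matrix has bias $K^{-\gamma+o(1)}$ at the true parameters. Here $\gamma=1/\max(1,\Lambda-1)$, and $\Lambda$ solves an explicit variational problem. For finite margins, and for counts with nonnegative latent partial correlations, $\Lambda$ is the largest eigenvalue of the correlation matrix. For other counts it can be larger or smaller. In a regular unpenalized covariance model, $K=N^\kappa$ reproduces exact likelihood estimation to first order if $\kappa>1/(2\gamma)$. If $\kappa<1/(2\gamma)$, it destroys root-$N$ consistency under a condition that holds for graphical and factor models with free variances. Replacing the truncated normal residuals by truncated logistic ones makes every $\kappa>1/2$ sufficient.

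*Keywords:* Count data, Gaussian copula, importance sampling, randomized quantile residual, simulated likelihood.

## 1. Introduction

The likelihood of a Gaussian copula with discrete margins is a product of normal probabilities of boxes. One way to approximate it is to jitter each observation within its probability interval and average the copula density over repeated jitters [9, 12]. On the normal scale, the jittered values are the residuals of Dunn and Smyth [6]. Popovic, Hui and Warton [14] observed that the resulting score is a weighted Gaussian score. Software for Gaussian covariance models can therefore be applied to $K$ sets of residuals, with the weights updated between calls.

The user must choose $K$. The guidance in [14] rests on a bivariate simulation and on a rule that monitors Monte Carlo variance [2], while the consistency proof there concerns the exact likelihood. Nikoloulopoulos [13] showed numerically that jittered likelihoods can be badly biased. The general theory of simulated likelihood asks that $K/\sqrt N\to\infty$ [8, 11], but it relies on a bias of order $1/K$, derived for weights with finite variance.

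In this article we find the exact order of the bias, for fixed dimension and without covariates. It is governed by one number $\Lambda$, which depends on the correlation matrix and on the type of each margin. The square-root rule has the correct exponent in two dimensions, but the required exponent is unbounded as the dimension and the correlations grow. For twelve Poisson responses with common latent correlation $1/2$, $K$ must grow faster than $(N\ln N)^{11/4}$. For counts, the rule can fail even when the weights have finite variance for every possible observation.

The closest theory concerns importance sampling for a single target. It is well known that heavy-tailed weights slow convergence and that Gaussian proposals can produce them [7, 10, 16]. General error bounds are given in [1, 4, 5]. Here the target changes with the observation, and for counts the bias can come from ever rarer observations. Our contribution is the resulting exponent, with matching lower bounds and their consequences for the estimator.

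Section 2 states the results. Section 3 checks their conditions for graphical and factor models, and Section 4 gives examples. Longer proofs are in Appendix A.

## 2. Model and estimation

### 2.1. Notation

We write $\phi,\Phi$ for the standard normal density and distribution function, and $\phi_d(\cdot;R)$ for the $\mathcal N_d(0,R)$ density. The true correlation matrix $R_0$ is positive definite, with largest eigenvalue $\lambda$. Put $\Theta=R_0^{-1}$ and $Q(z)=z^\top\Theta z$. The letters $C,c_1$ denote positive constants that may change from line to line.

### 2.2. Model formulation

Margin $j$ has distribution function $F_j(\cdot;\beta)$ and support $\{0,\dots,m_j\}$, where $1\le m_j\le\infty$ does not depend on $\beta$. We call it *finite* if $m_j<\infty$ and a *count* otherwise. Its true thresholds are $t_j(k)=\Phi^{-1}\{F_j(k;\beta_0)\}$. With $Z\sim\mathcal N_d(0,R_0)$, we observe $Y=y$ when $Z$ lies in the *cell*
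$$B(y)=\prod_{j=1}^d\bigl(t_j(y_j-1),\,t_j(y_j)\bigr].$$
The data are $N$ independent copies of $Y$. The covariance model is a family of positive definite matrices $R_\theta$, whose diagonal may be fixed at one or left free.

### 2.3. Estimation

**Definition 1** (Residuals and weights). For independent standard uniform variables $u_{ij}^k$, the Dunn–Smyth residuals are
$$\zeta_{ij}^k=\Phi^{-1}\{(1-u_{ij}^k)F_j(y_{ij}-1;\beta)+u_{ij}^kF_j(y_{ij};\beta)\},\qquad k=1,\dots,K.$$
Put $c(z;R)=\phi_d(z;R)/\prod_j\phi(z_j)$. The weights and the weighted covariance matrix are
$$w_{ik}=\frac{c(\zeta_i^k;R)}{\sum_{l}c(\zeta_i^l;R)},\qquad R_w=\frac1N\sum_{i,k}w_{ik}\,\zeta_i^k\zeta_i^{k\top}.$$

**Definition 2** (Simulated score equation). Given an estimate $\hat\beta$ of the marginal parameters, the simulated score equation is
$$\frac1N\sum_{i,k}w_{ik}(\hat\beta,R_\theta)\,\frac{\partial}{\partial\theta}\ln\phi_d(\zeta_i^k;R_\theta)=0.\tag{1}$$
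Its solutions include the interior fixed points of Algorithm 1 of [14] when the Gaussian step is maximum likelihood over the model. Setting $K=\infty$ gives the exact score equation.

We use three conditions.

- **(C1)** For each count margin, $t_j(k+1)/t_j(k)\to1$ as $k\to\infty$.
- **(C2)** Near $\beta_0$, a residual is twice continuously differentiable in $\beta$, with both derivatives bounded by $C(1+|\zeta|)^C$. Also $\hat\beta-\beta_0=O_P(N^{-1/2})$.
- **(C3)** The map $\theta\mapsto R_\theta$ is three times continuously differentiable near $\theta_0$, with $R_{\theta_0}=R_0$. The Fisher information $\mathcal I$ for $\theta$ in one observation is nonsingular.

The conditions on the margins hold for the Bernoulli, binomial, Poisson and negative binomial families at interior parameter values (Appendix A.5). We write $\mathcal T$ for the span of the matrices $\partial R_\theta/\partial\theta_a$ at $\theta_0$.

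The next definition describes the cells as seen from far away.

**Definition 3** (Limit cells and critical index). A *limit cell* is a product $\mathcal C=\prod_j\mathcal C_j$ in which each $\mathcal C_j$ is one of the following:

- $(-\infty,0]$, for any margin;
- $[0,\infty)$, for a finite margin;
- $\{0\}$, for a finite margin with at least three values;
- $\{s\}$ with $s\ge0$, for a count margin.

Let $A$ be the set of *free* coordinates, those where $\mathcal C_j$ is a half-line. Let $\hat x$ minimize $Q$ over $\mathcal C$. Define
$$\Lambda=\max_{\mathcal C}\ \max_{0\ne x\in\mathcal C}\ \frac{|x_A|^2+Q(\hat x)}{Q(x)},\qquad \gamma=\frac1{\max(1,\Lambda-1)}.\tag{2}$$
Let $\mathcal M$ be the set of maximizing pairs $(x,\hat x)$, scaled so that $Q(x)=1$.

There are finitely many shapes of limit cell, and within each shape $\hat x$ is continuous in $x$. The maximum is therefore attained and $\mathcal M$ is compact.

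We speak of the *spectral case* if all margins are finite, or if all are counts and $\Theta$ has no positive off-diagonal entry.

**Lemma 1.**

1. *Always $\max(1,\lambda/2)\le\Lambda\le\lambda+1$. If $d=2$, then $\Lambda\le2$.*
2. *In the spectral case $\Lambda=\lambda$. If also $R_0\neq I$, then on $\mathcal M$ the vector $x$ is a leading eigenvector of $R_0$ and $\hat x=0$.*
3. *If $\Lambda>1$, then $x\ne\hat x$ on $\mathcal M$.*

#### 2.3.1. Bias of the weighted residuals

For one observation, at the true parameters, put
$$\hat h=\sum_kw_{1k}h(\zeta_1^k),\qquad b_K(h)=\mathrm E\hat h-\mathrm Eh(Z),\qquad \Delta_K=\mathrm ER_w-R_0 .$$

**Lemma 2.** *Assume (C1).*

1. *If $h$ has polynomial growth, then $|b_K(h)|+\mathrm E[\hat h-\mathrm E\{h(Z)|Y\}]^2\le K^{-\gamma+o(1)}$.*
2. *If $\Lambda>2$ and $h$ is a quadratic form with $h(x)>h(\hat x)$ throughout $\mathcal M$, then $b_K(h)=-K^{-\gamma+o(1)}$.*

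Lemmas 1 and 2 are proved in Appendix A. They lead to our first main result, which holds for any mixture of finite and count margins.

**Theorem 1.** *Assume (C1) and $R_0\ne I$. Then $\operatorname{tr}\{(I-\Theta)\Delta_K\}$ is negative for every $K\ge1$. Both its absolute value and $\|\Delta_K\|$ equal $K^{-\gamma+o(1)}$ as $K\to\infty$.*

*Proof.* The upper bounds are Lemma 2(1). The trace is $b_K(h)$ for $h(z)=|z|^2-Q(z)$.

Fix a cell. Let $g$ be the law of a residual and $p$ the law of $Z$ given the cell, and put $w=dp/dg$. Let $S$ be the sum of $K-1$ independent copies of $w$ under $g$. By exchangeability, as in [15],
$$\mathrm E(\hat h|Y)=\mathrm E_p\{h\,\psi(w)\},\qquad \psi(s)=\mathrm E\frac K{s+S},\qquad \mathrm E_p\psi(w)=1 .$$
On the cell, $h-2\ln w$ is constant. The conditional bias is therefore $2\operatorname{cov}_p\{\ln w,\psi(w)\}$, which equals
$$-\mathrm E\left[(\ln w-\ln w')\,\frac{K(w-w')}{(w+S)(w'+S)}\right],$$
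where $w,w'$ are independent under $p$ and independent of $S$. This is negative in every cell, since $w$ is not constant. In any fixed cell it is at most $-c_1/K$, since $\Pr(S\le2K)\ge1/2$. This proves the sign, and the lower bound when $\Lambda\le2$.

Let $\Lambda>2$ and $(x,\hat x)\in\mathcal M$. The two points agree outside $A$, so
$$h(x)-h(\hat x)=\Lambda-1-|\hat x_A|^2 .$$
Applying (2) to $\hat x\in\mathcal C$ gives $|\hat x_A|^2\le(\Lambda-1)Q(\hat x)$. By Lemma 1(3), $Q(\hat x)<1$. Thus $h(x)>h(\hat x)$, and Lemma 2(2) applies. □

#### 2.3.2. The number of residuals required

**Theorem 2.** *Assume (C1)–(C3), and let $K=N^{\kappa+o(1)}$ with $0<\kappa<\infty$. For small $\delta>0$, with probability tending to one, Eq. (1) has exactly one solution $\hat\theta_K$ within $N^{-\delta}$ of $\theta_0$. The same holds for the exact score equation, whose solution satisfies $\hat\theta_\infty=\theta_0+O_P(N^{-1/2})$.*

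1. *If $\kappa>1/(2\gamma)$, then $\sqrt N(\hat\theta_K-\hat\theta_\infty)\to0$ in probability.*
2. *Let $\kappa<1/(2\gamma)$ and $R_0\ne I$. Suppose that either*

   *(a) $R_0^2-R_0\in\mathcal T$, or*

   *(b) we are in the spectral case, $\lambda>2$ and $R_0-I\in\mathcal T$.*

   *Then $|\hat\theta_K-\theta_0|=N^{-\kappa\gamma+o_P(1)}$. In particular, no solution of Eq. (1) is root-$N$ consistent.*

The critical exponent is thus $\max(1,\Lambda-1)/2$. For a simple leading eigenvalue we can also find the logarithmic factor and the constant.

**Theorem 3.** *Assume (C1) and the spectral case. Let $\lambda>2$ be simple, with a unit eigenvector $v$ that has no zero entry, and let $\lambda_2,\dots,\lambda_d$ be the other eigenvalues. Then*
$$\Delta_K=-\{C_0\,vv^\top+o(1)\}\,K^{-\gamma}(\ln K)^{1/2},$$
*where*
$$C_0=\frac{\lambda\sqrt\pi\,\gamma^{3/2}}{\sin(\pi\gamma)\,(\det R_0)^{\gamma/2}}\ \prod_{i=2}^d\left(\frac{\lambda-1}{\lambda-\lambda_i}\right)^{1/2}\ \sum_y a_y^\gamma,\qquad a_y=\frac{\int_{B(y)}\phi_d(z;I)\,dz}{\int_{B(y)}\phi_d(z;R_0)\,dz}.$$
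*The sum is over the cells containing a half-line parallel to $v$. There are two for finite margins, and only $y=0$ for counts.*

*Under the general assumptions of Theorem 2,*
$$\hat\theta_K-\hat\theta_\infty=-\left\{\frac{C_0}{2\lambda^2}\,\mathcal I^{-1}\nabla_\theta\lambda+o_P(1)\right\}K^{-\gamma}(\ln K)^{1/2}+o_P(N^{-1/2}).$$
*If $\nabla_\theta\lambda\ne0$, then $\sqrt N(\hat\theta_K-\hat\theta_\infty)\to0$ in probability if and only if*
$$K/(N\ln N)^{(\lambda-1)/2}\to\infty .$$

The leading bias therefore weakens the strongest component of dependence.

#### 2.3.3. Guidance for the choice of residuals

By Lemma 2(1), the Monte Carlo variance of the score is negligible relative to its sampling variance as soon as $K\to\infty$. A small ratio of these variances is therefore no evidence that $K$ is large enough.

The following bound is not asymptotic. It shows that a large eigenvalue causes difficulty however the residuals are weighted.

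**Proposition 1.** *Let the margins be known, and put $\omega=\max_j\operatorname{var}\{\mathrm E(Z_j|Y_j)\}<1$. Form $R_w$ with arbitrary nonnegative weights that sum to one for each observation. Then for all $N,K,d$ and every fixed unit vector $v$,*
$$\{\mathrm E(v^\top R_wv)\}^{1/2}\le(\omega\lambda)^{1/2}+2\{\ln(2K)\}^{1/2}.$$

To reach the correct variance $\lambda$ along a leading eigenvector, one thus needs $2K\ge\exp\{(1-\sqrt\omega)^2\lambda/4\}$.

The exponent in Theorem 2 can be repaired by following the classical advice to use heavier-tailed proposals [7].

**Proposition 2.** *Draw each residual from the standard logistic density $f_L$ restricted to the same interval, by inversion. Replace $c(z;R)$ by $\phi_d(z;R)/\prod_jf_L(z_j)$. Under (C1)–(C3), $\|\Delta_K\|\le K^{-1+o(1)}$, and the conclusion of Theorem 2(1) holds for every $\kappa>1/2$ and every $R_0$.*

These residuals are still generated once, coordinate by coordinate, and any Gaussian algorithm can still be applied to $R_w$.

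## 3. Application to covariance models

We first check the information condition in (C3). A direction $H\in\mathcal T$ with zero information leaves every cell probability unchanged to first order. If margin $j$ has a nonzero finite threshold, its distribution forces $H_{jj}=0$. The bivariate margins then force $H_{jk}=0$, because the bivariate normal distribution function has a positive derivative in the correlation. So $\mathcal I$ is nonsingular if the parameterization has an injective derivative and either the variances are fixed or each margin has a nonzero finite threshold.

### 3.1. Graphical models

Consider the precision matrices with a given pattern of zeros and a free diagonal. The curve $\Theta+s(\Theta-I)$ stays in the model, and its inverse has derivative $R_0^2-R_0$ at $s=0$. Condition (a) of Theorem 2 therefore holds for every graph, including the complete one.

### 3.2. Factor analysis

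Let $R_0=LL^\top+\Psi$, with $\Psi$ diagonal, be a regular point of a factor model with free variances. Its tangent space contains the diagonal matrices and all matrices $LV^\top+VL^\top$. Taking $V=\Psi L+L(L^\top L-I)/2$ gives
$$R_0^2-R_0=LV^\top+VL^\top+\Psi^2-\Psi ,$$
so (a) holds again.

If unit variances are imposed, the curve $I+(1+s)(R_0-I)$ stays in the model, since it rescales the loadings. Then (b) holds in the spectral case with $\lambda>2$. The same is true for unrestricted correlation matrices and for equicorrelation.

## 4. Examples

**Positive dependence.** A one-factor model with positive loadings falls under Theorem 3, for finite or count margins, whenever $\lambda>2$. With common correlation $\rho>0$ we have $\lambda=1+(d-1)\rho$. If $(d-1)\rho>1$, the threshold is
$$K\asymp(N\ln N)^{(d-1)\rho/2}.$$
The marginal means affect $C_0$ but not the exponent. The case $d=12$, $\rho=1/2$ was quoted in the introduction.

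**Counts can be harder than binary data.** Take
$$R_0=\begin{pmatrix}1&0.5&-0.3&-0.3\\0.5&1&-0.3&-0.3\\-0.3&-0.3&1&-0.75\\-0.3&-0.3&-0.75&1\end{pmatrix}.$$
Its eigenvalues are $0.5$, $1.75$ and two positive numbers with sum $1.75$. Hence $\lambda<2$, so $\int\phi_d(z;R_0)^2/\phi_d(z;I)\,dz<\infty$ and the weights have finite variance in every cell. For finite margins, $\gamma=1$.

For counts, take $A=\{1,2\}$ and $x=R_0(0,0,4,4)^\top=(-2.4,-2.4,1,1)^\top$. Then $\hat x=x$ and $Q(x)=8$, so $\Lambda\ge2.44$. The critical exponent is at least $0.72$. Large counts of the last two responses push the first two latent variables far below zero, where their residuals rarely fall.

**Counts can also be easier.** Take one factor with $m$ loadings $\sqrt\rho$ and $m$ loadings $-\sqrt\rho$, so that $\lambda=1+(2m-1)\rho$. If $l$ is the loading vector, any $x$ can be written as $lf+\sqrt{1-\rho}\,e$ with $f^2+|e|^2=Q(x)$. The negative part of $x$ has norm at most $\sqrt{m\rho}\,|f|+\sqrt{1-\rho}\,|e|$. By the Cauchy–Schwarz inequality, count margins give $\Lambda\le2+(m-1)\rho$, which is about $\lambda/2$ for large $m$.

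## 5. Discussion

The number of Dunn–Smyth residuals needed is set by the critical index $\Lambda$. Since $\Lambda\le2$ when $d=2$, a bivariate study cannot reveal the slower rate.

Theorems 1–3 keep the dimension fixed and exclude covariates and penalties. The results on estimation concern solutions of Eq. (1), not the convergence of a particular iteration. With unit variances imposed, we have established necessity only in the spectral case with $\lambda>2$. Finally, Proposition 2 improves the exponent, but its constants may still grow quickly with $d$.

## Appendix A. Proofs

### Appendix A.1. Proof of Lemma 1

Take $Q(x)=1$ throughout.

(1) The upper bound follows from $|x_A|^2\le\lambda$ and $Q(\hat x)\le1$. Every vector lies in a limit cell in which its negative coordinates are free. Taking $x$ to be minus a column of $R_0$ gives $\Lambda\ge1$. A leading eigenvector with a suitable sign gives $\Lambda\ge\lambda/2$.

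Let $d=2$. If both coordinates are free, then $\hat x=0$ and the ratio is at most $\lambda<2$. Otherwise $|x_A|^2\le1$, because $x_j^2\le Q(x)$.

(2) For finite margins, $\hat x=0$, $|x_A|=|x|$, and the limit cells cover $\mathbb R^d$. The claim follows.

For counts, write $x=x^++x^-$, where $x^+\ge0\ge x^-$ have disjoint supports. Then $x^+\in\mathcal C$, and the signs in $\Theta$ give $Q(x)\ge Q(x^+)+Q(x^-)$. Hence
$$|x_A|^2+Q(\hat x)\le\lambda Q(x^-)+Q(x^+)\le\lambda .$$
When $\lambda>1$, equality forces $x^+=0$, so $\hat x=0$ and $x$ is a leading eigenvector. Equality is attained because $R_0$, the inverse of an M-matrix, has nonnegative entries and hence a nonpositive leading eigenvector.

(3) Suppose $x=\hat x$. Then $|x_A|^2=\Lambda-1>0$, so some free coordinate $x_j$ is nonzero, and $\partial Q/\partial x_j=0$ at $x$. Moving $x_j$ away from zero increases the numerator in (2) to first order and changes the denominator only to second order. This contradicts maximality. □

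### Appendix A.2. The size of the weights

For $z\in B(y)$, put $w(z)=a_y\,c(z;R_0)$, with $a_y$ as in Theorem 3. This is the ratio $dp/dg$ used in Theorem 1. Let $\hat z$ minimize $Q$ over the closure of $B(y)$, and put $\varepsilon_K=\mathrm E\min\{1,w(Z)/K\}$.

**Lemma 3.** *Assume (C1).*

1. *Given $Y$, the variable $Q(Z-\hat Z)$ is stochastically at most $\chi^2_d$.*
2. *The function $w$ is bounded on bounded sets. If $s_n^2=Q(z_n)\to\infty$, then along a subsequence there is a limit cell $\mathcal C\ni x$ such that*
$$(z_n,\hat z_n)/s_n\to(x,\hat x),\qquad 2\ln w(z_n)/s_n^2\to|x_A|^2+Q(\hat x)-1 .$$
3. *We have $\varepsilon_K\le K^{-\gamma+o(1)}$, with equality if $\Lambda>2$.*

*Proof.* (1) For $z'$ in the cell,
$$Q(z')=Q(\hat z)+Q(z'-\hat z)+2\hat z^\top\Theta(z'-\hat z),$$
and the last term is nonnegative. Along each ray from $\hat z$, the density of $r=Q(Z-\hat z)^{1/2}$ is therefore $r^{d-1}e^{-r^2/2}$ times a nonincreasing function.

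(2) Let $\ell_j$ be the minimum of one and the $j$th side length of the cell. For any $z\in B(y)$,
$$c_1(2+|z|)^{-d}\le\frac{\Pr(Y=y)}{e^{-Q(\hat z)/2}\prod_j\ell_j}\le C.\tag{A.1}$$
For the upper bound, integrate using $Q(z')\ge Q(\hat z)+c_1|z'-\hat z|^2$. For the lower bound, keep only the points within $1/(2+|z|)$ of $\hat z$ in each coordinate. Since $|\hat z|\le C|z|$, we have $Q\le Q(\hat z)+C$ there.

The same bounds hold with $I$ in place of $R_0$. The factors $\ell_j$ cancel in $a_y$, giving
$$2\ln w(z)=|z|^2-\inf_{z'\in B(y)}|z'|^2-Q(z)+Q(\hat z)+O\{\ln(2+|z|)\}.$$
By (C1), a bounded side of the cell containing $z_n$ has length $o(s_n)$. Along a subsequence, $z_n/s_n$ converges, and the cells divided by $s_n$ converge, endpoint by endpoint, to a limit cell. The minimizers converge with them. This proves (2).

(3) By (2), $2\ln w\le\{\Lambda-1+o(1)\}Q$ at infinity. Since $Q(Z)\sim\chi^2_d$, we have $\mathrm Ew(Z)^a<\infty$ for $0<a<\gamma$. Hence $\varepsilon_K\le K^{-a}\mathrm Ew(Z)^a$.

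Now let $\Lambda>2$, and take a maximizing pair $x\in\mathcal C$ with $Q(x)=1$. Choose a fixed small cube $V$ such that, for large $s$, the set $sx+V$ meets only cells of the shape of $\mathcal C$. This means the lowest category, the highest category, a middle category or a positive count, according to $\mathcal C_j$. On this set $2\ln w=s^2\{1/\gamma+o(1)\}$, and its probability is $\exp\{-s^2/2+O(s)\}$. Taking $s^2=2(\gamma+\eta)\ln K$ gives
$$\varepsilon_K\ge\Pr\{w(Z)\ge K\}\ge K^{-\gamma-\eta+o(1)}$$
for every $\eta>0$. □

### Appendix A.3. Weighted averages in one cell

**Lemma 4.** *Let $w=dp/dg>0$, $|h|\le M$, $\mathrm E_ph=0$ and $\varepsilon=\mathrm E_p\min(1,w/K)$. Let $\hat h=\sum_k w_kh_k/\sum_k w_k$ be formed from $K$ independent draws from $g$.*

1. *With an absolute constant $C$, $|\mathrm E\hat h|\le CM\varepsilon$ and $\mathrm E\hat h^2\le CM^2\varepsilon$.*
2. *If $K\ge8$ and $\varepsilon\le1/8$, then*
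$$|\mathrm E\hat h+\mathrm E_p\{h\chi(w)\}|\le MKe^{-1/(32\varepsilon)},$$
*for a function $\chi$ such that $\chi(s)(s+K)/s\to1$, uniformly in $s>0$, as $\varepsilon+1/K\to0$.*

*Proof.* (1) Put $w'=w\mathbf 1\{w\le K\}$. Some $w_k$ exceeds $K$ with probability at most $K\Pr_g(w>K)\le\varepsilon$, so we may replace $w$ by $w'$.

Let $X$ and $W$ be the sample means of $w'h$ and $w'$. Put $T=X/W$, with $T=0$ if $W=0$. Then $|T|\le M$, and
$$|\mathrm EX|\le M\varepsilon,\qquad \mathrm EX^2\le2M^2\varepsilon,\qquad \mathrm E(1-W)^2\le2\varepsilon .$$
Both claims follow from the identities
$$T=X+T(1-W)=X+X(1-W)+T(1-W)^2 .$$

(2) Let $S$ and $S'$ be the sums of $w_k$ and $w_k'$ over $k\ge2$. Then $\mathrm ES'\ge3K/4$ and $\sum_k\mathrm Ew_k'^2\le K^2\varepsilon$. A Chernoff bound, using $e^{-s}\le1-s+s^2/2$ for $s\ge0$, gives
$$\Pr(S<K/2)\le e^{-1/(32\varepsilon)}.$$
In $\mathrm E\hat h=K\,\mathrm E\{w_1h_1/(w_1+S)\}$, the event $S<K/2$ contributes at most the stated error. Since $\mathrm E_ph=0$, the remainder is $-\mathrm E_p\{h\chi(w)\}$, where
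$$\chi(s)=\mathrm E\left\{\frac KS-\frac K{S+s};\ S\ge\frac K2\right\}.$$
After multiplication by $(s+K)/s$, the integrand lies between $\min(1,K/S)^2$ and $\max(1,K/S)^2\le4$. The moment bounds in (1) show that $S/K\to1$ in probability, which completes the proof. □

### Appendix A.4. Proof of Lemma 2

At the true margins, each coordinate of a residual is unconditionally standard normal. Replace $h$ by $h\mathbf 1\{|z|\le C\ln K\}$. By a union bound over the $K$ residuals, this changes $\hat h$ and $\mathrm E\{h(Z)|Y\}$ by $O(K^{-2})$ in $L^2$. We may thus assume $|h|\le(\ln K)^C$.

Apply Lemma 4(1) in each cell to $h-\mathrm E\{h(Z)|Y\}$. Averaging over cells and using Lemma 3(3) proves (1).

For (2), put $s_K^2=2\gamma\ln K$, noting that $\gamma<1$. For small $\eta>0$, let $G$ be the set of $z$ such that $z/s_K$ and $\hat z/s_K$ are within $\eta$ of $x$ and $\hat x$ respectively, for some $(x,\hat x)\in\mathcal M$.

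*Step 1: large weights are concentrated on $G$.* We claim that, for some $\delta>0$ and all large $K$,
$$\mathrm E[\min\{1,w(Z)/K\};\,Z\notin G]\le K^{-\gamma-\delta}.\tag{A.2}$$
The region $Q>4\ln K$ has probability $K^{-2+o(1)}$, and its complement has volume $K^{o(1)}$. If the claim failed, there would therefore be a sequence of values of $K$ and points $z_K\notin G$ with
$$e^{-Q(z_K)/2}\min\{1,w(z_K)/K\}\ge K^{-\gamma+o(1)}.$$
These points tend to infinity, since $w$ is locally bounded and $\gamma<1$. Pass to a subsequence as in Lemma 3(2), along which $Q(z_K)/s_K^2\to\tau$ and $2\ln w(z_K)/Q(z_K)\to L\le1/\gamma$. Then
$$\gamma\tau+(1-\gamma\tau L)_+\le\gamma .$$
The left side is at least $\gamma\tau+(1-\tau)_+$. As $\gamma<1$, this forces $\tau=1$, and then $L=1/\gamma$. Hence $(z_K,\hat z_K)/s_K$ converges to a point of $\mathcal M$, a contradiction.

*Step 2: few cells are badly sampled.* Put $\varepsilon(y)=\mathrm E[\min\{1,w(Z)/K\}\,|\,Y=y]$. By Lemma 1(3) and compactness, $Q(z-\hat z)\ge c_1s_K^2$ on $G$ when $\eta$ is small. Lemma 3(1) then gives $\Pr(Z\in G\,|\,Y)\le K^{-2\delta_0}$ for some $0<\delta_0<\delta/2$.

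If $\varepsilon(y)>K^{-\delta_0}$, at least half of $\varepsilon(y)$ therefore comes from outside $G$. By (A.2) and Markov's inequality,
$$\Pr\{\varepsilon(Y)>K^{-\delta_0}\}\le2K^{-\gamma-\delta/2}.$$

*Step 3: expansion of the bias.* The cells of Step 2 contribute at most $(\ln K)^CK^{-\gamma-\delta/2}$. In the other cells apply Lemma 4(2), and use (A.2) to discard the complement of $G$. On $G$, Lemma 3(1) gives $\mathrm E\{h(Z)|Y\}=h(\hat Z)+O(s_K)$. For every quadratic form $h$ we obtain
$$b_K(h)=-\mathrm E\left[\{h(Z)-h(\hat Z)+o(s_K^2)\}\frac{w(Z)}{w(Z)+K};\ Z\in G\right]+O(K^{-\gamma-\delta/3}),\tag{A.3}$$
where the $o(s_K^2)$ term is uniform.

Under the hypothesis of (2), the expression in braces is at least $c_1s_K^2$ when $\eta$ is small. Moreover,
$$\mathrm E\{w/(w+K);G\}\ge\varepsilon_K/2-K^{-\gamma-\delta}=K^{-\gamma+o(1)}.$$
Together with (1), this proves (2). □

### Appendix A.5. Proof of Theorem 2

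Write $\vartheta=(\beta,\theta)$ and hold the uniform draws fixed. Let $U_K(\vartheta)$ be the left side of Eq. (1), with $\beta$ in place of $\hat\beta$. The exact score $U_\infty(\vartheta)$ is obtained by replacing averages over the uniform draws with integrals.

The derivative of a weighted average of $f$ is the weighted average of $\partial f$ plus the weighted covariance of $f$ and $\partial\ln c$. By (C2) and (C3), the first two derivatives of each summand of $U_K$ are therefore polynomials in weighted averages of functions of polynomial growth. Those of $U_\infty$ are the same polynomials in conditional expectations.

Fix $0<\delta<\min(\kappa\gamma,1/2)$. With probability tending to one, all $NK$ residuals are $O(\ln N)$ at $\beta_0$. By (C2), they remain so for $|\vartheta-\vartheta_0|\le2N^{-\delta}$. The second derivatives of $U_K$ are then at most $(\ln N)^C$ on this ball. The same holds for $U_\infty$ by Lemma 3(1), whose proof applies uniformly to nearby parameters.

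Put $b=\mathrm EU_K(\vartheta_0)$. Its entries are
$$b_a=\tfrac12\operatorname{tr}\Bigl(\Theta\,\frac{\partial R_\theta}{\partial\theta_a}\,\Theta\,\Delta_K\Bigr).\tag{A.4}$$
Lemma 2(1) gives $|b|\le N^{-\kappa\gamma+o(1)}$. With independence of the observations and the Cauchy–Schwarz inequality, it also gives, at $\vartheta_0$,
$$U_K-U_\infty=b+o_P(N^{-1/2}),\qquad \partial_\vartheta U_K-\partial_\vartheta U_\infty=o_P(1).$$
Also $U_\infty(\vartheta_0)=O_P(N^{-1/2})$, and $\partial_\vartheta U_\infty(\vartheta_0)$ converges in probability to a constant matrix whose $\theta$ block is $-\mathcal I$.

For both scores, it follows that $\partial_\theta U=-\mathcal I+o_P(1)$ uniformly on the ball, and that $U(\hat\beta,\theta_0)=o_P(N^{-\delta})$. With probability tending to one, the map $\theta\mapsto\theta+\mathcal I^{-1}U(\hat\beta,\theta)$ is thus a contraction of $\{|\theta-\theta_0|\le N^{-\delta}\}$ into itself. This gives the unique solutions, and $\hat\theta_\infty-\theta_0=O_P(N^{-1/2})$.

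Taylor expansion of $U_K-U_\infty$ about $\vartheta_0$ gives $U_K(\hat\beta,\hat\theta_\infty)=b+o_P(N^{-1/2})$. Therefore
$$\hat\theta_K-\hat\theta_\infty=\mathcal I^{-1}b+o_P(|b|+N^{-1/2}).\tag{A.5}$$
This proves (1).

For (2), it suffices by (A.4) and (A.5) to find $H\in\mathcal T$ with $|\operatorname{tr}(\Theta H\Theta\Delta_K)|=K^{-\gamma+o(1)}$.

- Under (a), take $H=R_0^2-R_0$. Then $\Theta H\Theta=I-\Theta$, and Theorem 1 applies.
- Under (b), take $H=R_0-I$. By Lemma 1(2), the form $h(z)=z^\top\Theta H\Theta z$ satisfies $h(x)-h(\hat x)=1-1/\lambda>0$ on $\mathcal M$, and Lemma 2(2) applies. □

*Verification of the marginal conditions.* For Poisson and negative binomial margins, $t(k)^2\sim-2\ln\Pr(Y_j>k)$. This is asymptotic to a multiple of $k\ln k$ or of $k$, respectively, which gives (C1).

The first two parameter derivatives of $\Pr(Y_j=k)$ are at most $C(1+k)^2\Pr(Y_j=k)$, and these probabilities eventually decrease at least geometrically. Hence, for an observed value $y$, the first two derivatives of $q=\Phi(\zeta)$ are at most $C(1+y)^2\min(q,1-q)$. Since $y\le C(1+\zeta^2)$ and $\min(q,1-q)\le C\phi(\zeta)$, the bounds in (C2) follow. For finite margins with smooth positive probabilities, the same argument applies with $y$ bounded.

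### Appendix A.6. Proof of Theorem 3

By Lemma 1(2), $\mathcal M$ consists of the points $(\pm\sqrt\lambda\,v,0)$, with only the negative vector retained for counts. For small $\eta$ and large $K$, the set $G$ is a union of one or two balls, each inside a cell named in the theorem. On $G$,
$$h(z)-h(\hat z)=s_K^2\{\lambda h(v)+O(\eta)+o(1)\}.$$

In eigenvector coordinates,
$$c(Z;R_0)=(\det R_0)^{-1/2}\,V\,e^{\xi_1^2/(2\gamma)},\qquad V=\exp\Bigl\{\tfrac12\sum_{i\ge2}(\lambda_i-1)\xi_i^2\Bigr\},$$
where the $\xi_i$ are independent standard normal variables. Step 1 of Appendix A.4 applies equally to $a_yc$ in place of $w$, with $L=|x|^2-1$. So, up to $O(K^{-\gamma-\delta})$, the ball in cell $y$ contributes to $\mathrm E\{w/(w+K);G\}$ the amount
$$\mathrm E\left(\frac{a_yc}{a_yc+K};\ \xi_1>0\right)=\Pr(a_y\,c\,T>K,\ \xi_1>0).$$
Here $T$ is independent of $Z$, with $\Pr(T>s)=1/(1+s)$.

Breiman's lemma [3] states the following. If $X\ge0$ has a regularly varying tail of index $\gamma$, and $W\ge0$ is independent of $X$ with a finite moment of order greater than $\gamma$, then $\Pr(XW>K)\sim\mathrm EW^\gamma\Pr(X>K)$.

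Take $X=e^{\xi_1^2/(2\gamma)}\mathbf 1\{\xi_1>0\}$ and $W=a_y(\det R_0)^{-1/2}VT$. The moment condition holds because $\gamma<1$ and $\lambda$ is simple. We have
$$\Pr(X>K)\sim\frac{K^{-\gamma}}{(4\pi\gamma\ln K)^{1/2}},\qquad \mathrm ET^\gamma=\frac{\pi\gamma}{\sin(\pi\gamma)},\qquad \mathrm EV^\gamma=\prod_{i\ge2}\Bigl(\frac{\lambda-1}{\lambda-\lambda_i}\Bigr)^{1/2}.$$
Substituting in (A.3), and then letting $\eta\to0$, gives the expansion of $\Delta_K$.

Since $\partial\lambda/\partial\theta_a=v^\top(\partial R_\theta/\partial\theta_a)v$, Eqs. (A.4) and (A.5) give the expansion of $\hat\theta_K$. Finally $\ln K\asymp\ln N$, so $\sqrt N K^{-\gamma}(\ln K)^{1/2}\to0$ exactly when $K/(N\ln N)^{(\lambda-1)/2}\to\infty$. □

### Appendix A.7. Proofs of Propositions 1 and 2

*Proposition 1.* Put $\mu_j=\mathrm E(Z_j|Y_j)$, which is also the mean of the $j$th residual given $Y$. Let $a_{jn}$ be the coefficients of $\mu_j$ in the normalized Hermite polynomials of $Z_j$. Then
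$$\mathrm E(v^\top\mu)^2=\sum_{n\ge1}\sum_{j,l}v_ja_{jn}\,v_la_{ln}\,(R_0)_{jl}^{\,n}\le\lambda\sum_jv_j^2\sum_na_{jn}^2\le\lambda\omega ,$$
because entrywise multiplication by a correlation matrix does not increase the largest eigenvalue.

A normal law of unit variance, restricted to an interval, has variance at most one. Applying this to its exponential tilts shows that $X_k=v^\top(\zeta^k-\mu)$ satisfies $\mathrm E(e^{sX_k}|Y)\le e^{s^2/2}$. Hence $\mathrm Ee^{X_k^2/4}\le\sqrt2$, and Jensen's inequality gives $\mathrm E\max_kX_k^2\le4\ln(2K)$. Any weighted average of the $(v^\top\zeta^k)^2$ is at most $(|v^\top\mu|+\max_k|X_k|)^2$. Minkowski's inequality completes the proof. □

*Proposition 2.* By (A.1), the density of $Z$ given its cell is at most $C(2+|z|)^d/\prod_j\ell_j$. The logistic proposal has density at least $c_1e^{-C|z|}/\prod_j\ell_j$ there. Thus $w(z)\le Ce^{C|z|}$, so $\mathrm Ew(Z)<\infty$ and $\varepsilon_K=O(1/K)$.

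A logistic residual exceeds the distance from zero to its interval by more than $r$, in absolute value, with probability at most $Ce^{-r}$. The truncations in Appendices A.4 and A.5 therefore remain valid, and Lemma 2(1) holds with $\gamma=1$.

It remains to check the derivative bounds in (C2). Let $F_L$ be the logistic distribution function. A residual solves
$$F_L(\zeta)=(1-u)F_L(t')+uF_L(t''),$$
where $t',t''$ are the endpoints of its interval. Since $f_L=F_L(1-F_L)$ is concave as a function of $F_L$,
$$(1-u)f_L(t')+uf_L(t'')\le f_L(\zeta),\qquad |f_L'|\le f_L .$$
Differentiating twice therefore bounds the derivatives of $\zeta$ by a polynomial in those of the finite endpoints. By (C1) and (C2), the latter are polynomially bounded in $|\zeta|$ at $\beta_0$, and are at most $(\ln N)^C$ on the ball used in Appendix A.5. The proof of Theorem 2(1) now applies with $\gamma=1$. □
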